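# Locating the longest gap in an irregularly observed long memory process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process with memory parameter $d$ is observed at the epochs of a renewal process with tail index $\alpha$, and the epochs are not recorded. We ask whether the observed values reveal where the longest gap occurred. The answer is governed by $\kappa(d)=d\tan(\pi d)/\pi-d^2/2$. If $1<\alpha<\kappa(d)$, the position of the longest of $n$ gaps can be narrowed down to a bounded number of candidates. If $\alpha>\max(1,\kappa(d))$, the number of candidates needed is $n^{1-\kappa(d)/\alpha+o(1)}$, and one cannot even tell which half of the sample contains the gap. If the gaps have infinite mean, no bounded number of candidates suffices, whatever the value of $d$.

## 1. Introduction

Records of a time series are often interrupted, and the dates of the observations may be lost or withheld. A standard model for such data is
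$$Y_k=X_{T_k},\qquad T_0=0,\quad T_k-T_{k-1}=\Delta_k,\tag{1}$$
where $X$ is stationary, the gaps $\Delta_k$ are i.i.d. and independent of $X$, and only the $Y_k$ are seen.

For long memory $X$, Philippe and Viano (2010) showed that heavy tailed gaps reduce the memory. Philippe et al. (2021) showed that sampling destroys joint normality, and Ould Haye et al. (2024) studied estimation of the memory parameter $d$. Ould Haye and Philippe (2025) found the limit law of the sample mean in terms of $d$ and the tail index $\alpha$ of the gaps. It is a normal variance mixture when $1-2d<\alpha<1$ and is normal otherwise. They later extended this to Lévy-driven moving averages (Ould Haye and Philippe, 2026).

These results describe the effect of the gaps on the law of the data. They lead to a question about a single realization: can one see where the long gaps are? This differs from the usual change-point problem for long memory series (Bardet and Kammoun, 2007; Lavancier et al., 2013), since the data have the same law on both sides of a gap. Only the dependence between the two sides is affected.

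The closest results we know concern a cut at a known position. Picard (2011) showed that the law of the two halves of a fractional Brownian motion is singular with respect to that of two independent copies. Norros and Saksman (2009) estimated the mutual information between separated intervals of this process. Bai and Taqqu (2017) bounded the canonical correlation between two blocks of a long memory series. These results do not decide whether one gap can be found among $n$ positions when the other gaps are also hidden, and to our knowledge that problem has not been studied.

In this paper we solve it for Gaussian $X$, apart from two boundary cases described in Remark 2. Put
$$\kappa=\kappa(d)=\frac{d\tan(\pi d)}{\pi}-\frac{d^2}{2}.\tag{2}$$
We show that a gap of length $G$ produces a likelihood ratio $G^{\kappa+o(1)}$. The longest gap has length $n^{1/\alpha+o(1)}$ and competes with $n$ positions, which suggests a transition at $\alpha=\kappa(d)$. Theorem 1 confirms this for $\alpha>1$. It also gives a second transition, in the opposite direction. When the mean gap is infinite, the longest gap is surrounded by others with which it can be exchanged almost undetectably. Away from the boundaries, the longest gap can therefore be confined to a bounded list exactly when $1<\alpha<\kappa(d)$.

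Section 2 computes the information carried by one gap. Section 3 constructs a scan procedure and then states and proves the main theorem. The lemmas are proved in Section 4.

## 2. The information carried by a single gap

Throughout, the $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. standard normal and
$$X_t=\sum_{j\ge0}a_j\epsilon_{t-j},\qquad a(z)=\sum_{j\ge0}a_jz^j=(1-z)^{-d}a^*(z),\qquad 0<d<\tfrac12 .$$
We assume that $a^*$ has real Taylor coefficients $a_j^*=O(j^{-3})$ and no zero in the closed unit disc. This covers the causal invertible Gaussian FARIMA$(p,d,q)$ processes. Convolving coefficients gives $a_j\sim a^*(1)j^{d-1}/\Gamma(d)$ and
$$a_{j+1}-a_j=O(j^{d-2}),\qquad \sigma_X(h):=\mathbb E(X_0X_h)\sim\tilde C_dh^{2d-1},\quad \tilde C_d>0.\tag{3}$$
We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $s=\sin\pi d$, and $C$ for constants whose value may vary.

We use the classical description of past and future by a Hankel operator; see Jewell and Bloomfield (1983) and, for long memory, Inoue et al. (2018). Identify $\epsilon_t$ with $e^{it\lambda}$ in $L^2([0,2\pi],d\lambda/2\pi)$. Let $\tilde\epsilon_t$ correspond to $e^{it\lambda}\phi(\lambda)$, where $\phi(\lambda)=a(e^{-i\lambda})/a(e^{i\lambda})$. The $\tilde\epsilon_t$ are again i.i.d. standard normal, and
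$$X_t=\sum_{j\ge0}a_j\tilde\epsilon_{t+j},\qquad \beta_n:=\mathbb E(\epsilon_t\tilde\epsilon_{t+n})=\frac1{2\pi}\int_0^{2\pi}e^{in\lambda}\phi(\lambda)\,d\lambda .$$
The two sides of a gap of length $g\ge1$ starting at time $t$ are generated by
$$\xi^{t,g}=\big((\epsilon_{t-i})_{i\ge0},(\tilde\epsilon_{t+g+j})_{j\ge0}\big).$$
The law $P_g$ of this vector has covariance operator
$$\Sigma_g=I+\mathbf H_g,\qquad \mathbf H_g=\begin{pmatrix}0&H_g\\H_g&0\end{pmatrix},\qquad H_g=(\beta_{i+j+g})_{i,j\ge0}.$$
Part (ii) of the next lemma is a discrete, two-sided relative of the estimates of Norros and Saksman (2009).

**Lemma 1.** *(i) For $n\in\mathbb Z$ we have $\beta_n=\frac{s}{\pi(n+d)}+r_n$, with $\sum n^2r_n^2<\infty$. Moreover $\varrho:=\sup_{g\geq1}\|H_g\|<1$.*

*(ii) Let $m\ge1$ and $L\ge4$ be integers, and let $F\subset\mathbb Z$ be a finite set at distance at least $Lm$ from $\{1,\dots,m\}$. The joint law of $(X_t)_{1\le t\le m}$ and $(X_t)_{t\in F}$ is within $CL^{d-1/2}$ of the product of its two marginals in total variation.*

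*Proof.* See Section 4.

**Proposition 1.** *For $1\le g\le G$ the laws $P_g$ and $P_G$ are equivalent. With $\Lambda_{g,G}=dP_G/dP_g$,*
$$\frac{\log\Lambda_{g,G}}{\log(G/g)}\to\kappa(d)\quad\text{in }P_G\text{-probability as }G/g\to\infty,\text{ uniformly in }g .$$

*Proof.* **Step 1: reduction to a convolution.** For an interval $U\subset(0,\infty)$, let $\mathcal C_U$ be the operator on $L^2(0,\infty)$ with kernel $s/(\pi(x+y))$ on $U\times U$ and zero elsewhere. The substitution $x=e^w$ turns it into the compression to $\log U$ of convolution by
$$k(w)=\frac{s}{2\pi\cosh(w/2)},\qquad\text{whose Fourier transform is}\quad \rho(\omega)=\frac{s}{\cosh\pi\omega}.$$
In particular $\|\mathcal C_U\|\le s<1$ and $\|\mathcal C_{(g,G)}\|_2^2\le C\log(G/g)$.

Embed $\ell^2$ in $L^2(0,\infty)$ as step functions, so that $H_g$ has kernel $\beta_{\lfloor x\rfloor+\lfloor y\rfloor+g}$. Uniformly in $g\le G$,
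$$\|H_g-\mathcal C_{(g,\infty)}\|_2\le C,\qquad \|\mathcal C_{(g,\infty)}-\mathcal C_{(g,G)}-\mathcal C_{(G,\infty)}\|_2\le C.\tag{4}$$
For the first bound, the terms $r_n$ contribute at most $(\sum_{n\geq1} nr_n^2)^{1/2}$. The rest of the kernel is $O((x+y+g)^{-1})$ where $\min(x,y)<g$, and $O(g(x+y)^{-2})$ elsewhere. The second bound follows from $\int_0^G\int_G^\infty(x+y)^{-2}dy\,dx\le1$.

**Step 2: mean and variance.** By (4), $\Theta=\Sigma_g^{-1/2}\Sigma_G\Sigma_g^{-1/2}-I$ is Hilbert–Schmidt. By Lemma 1(i), its eigenvalues $\lambda_i$ lie in a fixed compact subset of $(-1,\infty)$. The Feldman–Hájek theorem (Bogachev, 1998) gives equivalence, and
$$\log\Lambda_{g,G}=\frac12\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}\zeta_i^2-\log(1+\lambda_i)\Big).\tag{5}$$
Here the $\zeta_i$ are the coordinates of $\Sigma_g^{-1/2}\xi$ in an eigenbasis of $\Theta$. Under $P_G$ they are independent with variances $1+\lambda_i$. Hence (5) has variance $\frac12\|\Theta\|_2^2=O(1+\log(G/g))$ and mean $\frac12\|\chi(\Theta)\|_2^2$, where $\chi(\lambda)=(\lambda-\log(1+\lambda))^{1/2}$. By Chebyshev's inequality, it suffices to show that the mean is asymptotic to $\kappa\log(G/g)$.

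Define $\Theta'$ like $\Theta$, with $H_g$ replaced by $\mathcal C_{(g,G)}+\mathcal C_{(G,\infty)}$ and $H_G$ by $\mathcal C_{(G,\infty)}$. All these operators have norm at most $\max(\varrho,s)<1$. Expanding the inverse square roots in power series and using (4) gives $\|\Theta-\Theta'\|_2\le C$. The function $\chi$ is Lipschitz on compact subsets of $(-1,\infty)$, so expansion in the two eigenbases gives
$$\|\chi(\Theta)-\chi(\Theta')\|_2\le C.$$

If $c_i$ are the eigenvalues of $\mathcal C_{(g,G)}$, those of $\Theta'$ are $(1\pm c_i)^{-1}-1$. Therefore
$$\tfrac12\|\chi(\Theta')\|_2^2=\sum_i\Psi(c_i),\qquad \Psi(c)=\frac{c^2}{1-c^2}+\frac12\log(1-c^2)=\sum_{m\ge1}\Big(1-\frac1{2m}\Big)c^{2m}.$$

**Step 3: the constant.** What remains is the eigenvalue distribution of a truncated Hilbert matrix, due to Widom (1966), which is short to derive here. Write the trace as a cyclic integral of the positive kernel $k$. This shows that $\operatorname{tr}\mathcal C_{(g,G)}^{2m}/\log(G/g)$ is bounded by, and converges to, $k^{*2m}(0)=\frac1{2\pi}\int\rho^{2m}$. By dominated convergence,
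$$\frac{\sum_i\Psi(c_i)}{\log(G/g)}\to\frac1{2\pi}\int\Psi(\rho(\omega))\,d\omega .$$
The substitution $t=\tanh\pi\omega$ gives
$$\int\frac{\rho^2}{1-\rho^2}\,d\omega=\frac1\pi\int_{-1}^1\frac{s^2\,dt}{\cos^2\pi d+s^2t^2}=2d\tan\pi d .$$
The derivative in $d$ of $\int\log(1-\rho^2)\,d\omega$ is $-2\pi\cot\pi d$ times this quantity, that is, $-4\pi d$. So that integral equals $-2\pi d^2$, and
$$\frac1{2\pi}\int\Psi(\rho(\omega))\,d\omega=\kappa(d).\tag{6}$$
This completes the proof. ∎

The likelihood ratios attached to distant gaps are nearly uncorrelated.

**Lemma 2.** *Fix $D>1$ and $x>0$. Uniformly in $G$ and in $g,g'\in[G/D,G]$,*
$$\operatorname{Cov}\big(\Lambda_{g,G}(\xi^{t,g})\wedge x,\ \Lambda_{g',G}(\xi^{t',g'})\wedge x\big)\to0\qquad\text{as }|t-t'|/G\to\infty .$$

*Proof.* See Section 4.

**Remark 1.** By (6), $\kappa$ increases from $0$ to $\infty$ on $(0,1/2)$. It equals $1$ at $d\approx0.458$ and $2$ at $d\approx0.477$. The quantity $\Psi(c)$ is the divergence of an independent normal pair from a pair with correlation $c$, which Palomar and Verdú (2008) call lautum information. The direction of the divergence matters: replacing $\Psi(c)$ in (6) by the mutual information $-\frac12\log(1-c^2)$ gives $d^2/2$, which stays below $1/8$.

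## 3. The position of the longest gap of the sampled process

Let $\Delta=(\Delta_k)_{k\in\mathbb Z}$ be i.i.d. positive integers, independent of $X$, with
$$\bar F(x):=P(\Delta_1>x)=x^{-\alpha}\ell(x),\qquad\alpha>0,$$
where $\ell$ is slowly varying. Put $\mu=\mathbb E(\Delta_1)\le\infty$ and $p(G)=P(\Delta_1=G)$. With $Y_k$ defined by (1) for all $k\in\mathbb Z$, the sequence $(Y_k,\Delta_k)$ is stationary.

The data are $\mathbf Y=(Y_0,\dots,Y_n)$. Let $M_n=\max_{1\le k\le n}\Delta_k$, and let $K_n$ be the first index at which this maximum is attained. A *list* is a subset $A_n$ of $\{1,\dots,n\}$ that is a measurable function of $\mathbf Y$. It may depend on the laws of $X$ and $\Delta_1$.

Choose $b_n$ with $n\bar F(b_n)\to1$. Then $b_n=n^{1/\alpha+o(1)}$, and $b_n=o(n)$ if $\mu<\infty$. The points $\Delta_k/b_n$, $1\le k\le n$, converge to a Poisson process with diffuse intensity (Resnick, 2007). Hence $P(M_n\le xb_n)\to\exp(-x^{-\alpha})$, and the maximum is unique with probability tending to one.

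To test whether $\Delta_0$ is long, we compare its two sides on a geometric sequence of scales. Suppose $\mu<\infty$, and let $R>1$ and $\eta>0$. Call the scale $j\ge1$ *regular* if $R^j\ge1/\eta$ and
$$\Big|\sum_{i\in I}(\Delta_i-\mu)\Big|\le\eta R^j\tag{7}$$
for every interval of integers $I\subset(-R^j,R^j)$. Call it *split* if $R^j\ge1/\eta$, $\Delta_0\ge R^j/\eta$, and (7) holds for every such interval not containing $0$.

**Lemma 3.** *Let $\mu<\infty$, $0<\kappa_1<\kappa$ and $0<\delta<1$. There are arbitrarily large $R$, each with a number $\eta>0$ and events $E_j\in\sigma(Y_i:|i|\le R^j)$, such that for every finite set $S$ of scales*
$$P\Big(\bigcap_{j\in S}E_j\,\Big|\,\Delta\Big)\le R^{-\kappa_1|S|}\quad\text{if all scales in }S\text{ are regular},\tag{8}$$
$$P\Big(\bigcap_{j\in S}E_j^c\,\Big|\,\Delta\Big)\le\delta^{|S|}\quad\text{if all scales in }S\text{ are split}.\tag{9}$$

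**Lemma 4.** *(i) Let $\alpha>1$, $R>1$, $\eta>0$ and $q>0$. There is $\eta'>0$ such that the events*
$$F_j=\{j\text{ is not regular, and }\Delta_i\le\eta'R^j\text{ for all }|i|<R^j\}$$
*satisfy $P(F_j)\le CR^{-qj}$.*

*(ii) If $\alpha>1$, the number $\nu$ of scales that are not regular satisfies $\mathbb E(R^{\theta\nu})<\infty$ for $0<\theta<\alpha$.*

*(iii) If $\mu=\infty$, then for every $L$, almost surely, $\Delta_{i+1}\ge L(1+T_i)$ for infinitely many $i\geq0$.*

*Proof.* Both lemmas are proved in Section 4.

The next proposition combines the tests $E_j$. Its last assertion says that, when $\kappa>\alpha$, false alarms are at most a constant times as frequent as long gaps.

**Proposition 2.** *Let $\alpha>1$ and $0<\gamma<\min(\alpha,\kappa)$. There are $R>1$ and $\eta>0$ with the following property. For every $\tau>0$ there are events $\mathcal E_J\in\sigma(Y_i:|i|\le R^J)$, $J\ge1$, and a constant $C$ not depending on $J$, such that*
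$$P(\mathcal E_J^c\mid\Delta_0=G)\le\tau\quad\text{for }G\ge R^J/\eta,\qquad P(\mathcal E_J)\le CR^{-\gamma J}.\tag{10}$$
*If $\kappa>\alpha$, they can be chosen so that in addition*
$$P(\mathcal E_J)\le C\bar F(R^J).\tag{11}$$

*Proof.* Choose $\gamma<\theta<\kappa_2<\kappa_1<\kappa$ with $\theta<\alpha$. If $\kappa>\alpha$, we may increase $\gamma$ and assume $\gamma>1$ and $\kappa_2>\alpha$. Take $\vartheta>0$ with $\theta(1-\vartheta)>\gamma$ and $\kappa_1(1-\vartheta)>\kappa_2$. Apply Lemma 3 with $\delta=4^{-1/\vartheta}$ and $R$ so large that
$$2R^{-\theta(1-\vartheta)}\le R^{-\gamma},\qquad 2R^{-\kappa_1(1-\vartheta)}\le R^{-\kappa_2}.$$
Say that scale $j$ *fails* if $E_j$ does not occur. Let $\mathcal E_J$ be the event that, for every $u\le J$, there are at most $\vartheta u+N_0$ failures among the first $u$ of the scales $1,\dots,J$, and at most $\vartheta u+N_0$ among the last $u$.

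**Step 1: a long gap is detected.** By the strong law of large numbers there is a finite random $j_1$, depending only on $(\Delta_i)_{i\ne0}$, such that all scales in $(j_1,J]$ are split whenever $\Delta_0\ge R^J/\eta$. Suppose $j_1\le N_0/2$. By (9) and a union bound over subsets, a given set of $u$ scales contains more than $\vartheta u+N_0$ failures with conditional probability at most
$$2^u\delta^{\vartheta u+N_0/2}=2^{-u}\delta^{N_0/2}.$$
Thus $P(\mathcal E_J^c\mid\Delta_0=G)\le P(j_1>N_0/2)+2\delta^{N_0/2}$. Fix $N_0$ so that this is at most $\tau$.

**Step 2: a conditional bound.** Let $\nu_u\le\nu$ count the scales up to $u$ that are not regular. Let $0\le u\le v\le J$, and suppose that all scales in $(v,J]$ are regular. For a regular scale, bound each factor below by $1+R^{\kappa_1}\mathbf 1_{E_j}$. Expanding the product and using (8) gives
$$\mathbb E\Big(\prod_{j\le u}R^{\theta\mathbf 1_{E_j}}\prod_{v<j\le J}R^{\kappa_1\mathbf 1_{E_j}}\,\Big|\,\Delta\Big)\le R^{\theta\nu_u}2^{u+J-v}.$$
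On $\mathcal E_J$ the product is at least $R^{(1-\vartheta)(\theta u+\kappa_1(J-v))}/C$. Markov's inequality yields
$$P(\mathcal E_J\mid\Delta)\le CR^{\theta\nu_u-\gamma u-\kappa_2(J-v)}.\tag{12}$$
Taking $u=v=J$ and using Lemma 4(ii) completes the proof of (10).

**Step 3: proof of (11).** Apply Lemma 4(i) with $q>\kappa_2$. Let $v$ be the last scale up to $J$ that is not regular, with $v=0$ if there is none.

If $v=0$ or $F_v$ occurs, use (12) with $u=0$. These cases contribute at most
$$C\sum_{v=0}^JR^{-qv-\kappa_2(J-v)}\le CR^{-\kappa_2J}\le C\bar F(R^J).$$

Otherwise $\Delta_i>\eta'R^v$ for some $|i|<R^v$. Use (12) with $u=\lfloor\log_R(|i|\vee1)\rfloor$. For this choice $\nu_u$ does not depend on $\Delta_i$, so these cases contribute at most
$$C\,\mathbb E(R^{\theta\nu})\sum_{i\in\mathbb Z}(|i|\vee1)^{-\gamma}\sum_{v=1}^JR^{-\kappa_2(J-v)}\bar F(\eta'R^v).$$
The sum over $i$ converges since $\gamma>1$. For $\alpha<\alpha'<\kappa_2$, Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $\bar F(\eta'R^v)\le CR^{\alpha'(J-v)}\bar F(R^J)$. This proves (11). ∎

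**Theorem 1.** *Let $X$ and $\Delta$ be as above, and let $\kappa(d)$ be given by (2).*

*(i) If $1<\alpha<\kappa(d)$, then for every $\delta>0$ there are an integer $N$ and lists with $|A_n|\le N$ such that*
$$\liminf_{n\to\infty}P(K_n\in A_n)\ge1-\delta .$$

*(ii) If $\mathbb E(\Delta_1)<\infty$ and $\alpha>\kappa(d)$, then*
$$\sup_{I,B}\Big|P(K_n\in I,\ \mathbf Y\in B)-\frac{|I|}{n}P(\mathbf Y\in B)\Big|\to0,$$
*where the supremum is over deterministic sets $I\subset\{1,\dots,n\}$ and Borel sets $B\subset\mathbb R^{n+1}$.*

*(iii) If $\mathbb E(\Delta_1)=\infty$, then $P(K_n\in A_n)\to0$ for every sequence of lists of bounded size.*

*(iv) Let $c_*=\max(0,1-\kappa(d)/\alpha)$. If $0\le c<c_*$, all lists with $|A_n|\le n^c$ satisfy $P(K_n\in A_n)\to0$. If $c>c_*$ and $\alpha>1$, there are lists with $|A_n|\le n^c$ and $P(K_n\in A_n)\to1$.*

The three regimes are summarized below. The first contains the whole region in which the sample mean has a normal variance mixture limit.

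| Gap distribution | Number of candidates needed for $K_n$ |
|---|---|
| infinite mean, in particular $\alpha<1$ | unbounded, for every $d$ |
| $1<\alpha<\kappa(d)$ | bounded |
| $\alpha>\max(1,\kappa(d))$ | $n^{1-\kappa(d)/\alpha+o(1)}$ |

**Proof of Theorem 1.** The positive statements follow by scanning with Proposition 2. Part (ii) and the negative half of (iv) follow from Proposition 1 by a change of measure. Part (iii) is proved by exchanging two gaps.

**Proof of (i), and of (iv) when $c>c_*$.** Fix $D>1$ and $\tau>0$, and apply Proposition 2. Let $J$ be the largest integer with $R^J\le\eta b_n/D$. Let $A_n'$ consist of the integers $k\in[R^J,n-R^J]$ for which the shifted sequence $(Y_{k+i})_i$ satisfies $\mathcal E_J$. By (10) and $b_n=o(n)$,
$$P(K_n\notin A_n')\le P(M_n\le b_n/D)+\bar F(b_n/D)(2R^J+2+n\tau)\to e^{-D^\alpha}+D^\alpha\tau .$$
The limit can be made arbitrarily small by choosing first $D$ and then $\tau$.

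If $\kappa>\alpha$, (11) gives $\mathbb E|A_n'|\le Cn\bar F(R^J)\le C$. Replace $A_n'$ by the empty set when it has more than $N$ elements. For large $N$, Markov's inequality gives (i).

In general, $\mathbb E|A_n'|\le Cnb_n^{-\gamma}$, which is $o(n^c)$ when $\gamma$ is close enough to $\min(\alpha,\kappa)$. Discarding lists longer than $n^c$ and taking a diagonal sequence in $(D,\tau)$ gives the positive half of (iv).

**Proof of (iv) when $c<c_*$.** Let $\mathbb P_\Delta$ be the conditional law of $\mathbf Y$ given the gaps. Let $\Delta^{k,G}$ be $\Delta$ with $\Delta_k$ replaced by $G$. Expand $Y_i$ in the $\epsilon_t$ for $i<k$ and in the $\tilde\epsilon_t$ for $i\ge k$. This expresses $\mathbf Y$ as a function of $\xi^{T_{k-1},\Delta_k}$ and $(\Delta_i)_{i\ne k}$, and the function does not involve $\Delta_k$. Hence, for $G\geq\Delta_k$ and $\Lambda_k(G)=\Lambda_{\Delta_k,G}(\xi^{T_{k-1},\Delta_k})$,
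$$\mathbb P_{\Delta^{k,G}}(B)=\mathbb E\big(\mathbf 1_{\mathbf Y\in B}\Lambda_k(G)\mid\Delta\big),\qquad \mathbb E\big(\Lambda_k(G)\mathbf 1_{\Lambda_k(G)>x}\mid\Delta\big)=P_G(\Lambda_{\Delta_k,G}>x).\tag{13}$$

Let $\mathcal G_n$ be the set of integers in $(b_n/D,Db_n]$. Then $\limsup_n\sum_{G\in\mathcal G_n}np(G)\le D^\alpha$. Also $P(M_n\notin\mathcal G_n)$ has a limit $\pi_D$, and $\pi_D\to0$ as $D\to\infty$.

Fix $g$ with $p(g)>0$ and $\kappa'>\kappa$ with $c+\kappa'/\alpha<1$. Put $x=(Db_n)^{\kappa'}$. By (13) and Proposition 1, uniformly in $k$ and $G\in\mathcal G_n$,
$$P(\Delta_k=G,\ k\in A_n)=\frac{p(G)}{p(g)}\mathbb E\big(\mathbf 1_{\Delta_k=g,\,k\in A_n}\Lambda_k(G)\big)\le p(G)\Big(\frac{xP(k\in A_n)}{p(g)}+o(1)\Big).$$
Summing over $k$ and $G$ gives $P(K_n\in A_n)\le\pi_D+Cxn^{c-1}+o(1)$. Let $n\to\infty$ and then $D\to\infty$.

**Proof of (ii).** We show that the longest gap is hidden among those that are shorter by a large constant factor. Fix $\kappa<\kappa'<\alpha$ and $0<\delta<1/(2D)$. Put $\mathcal J_n=(\delta b_n,2\delta b_n]$ and $q_n=P(\Delta_1\in\mathcal J_n)$, so that $nq_n\to(1-2^{-\alpha})\delta^{-\alpha}$.

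Let $M^{(k)}$ be the largest of the gaps $\Delta_1,\dots,\Delta_n$ other than the $k$th. Up to an error of at most $\pi_D+o(1)$, the probability $P(K_n\in I,\mathbf Y\in B)$ equals
$$\sum_{G\in\mathcal G_n}p(G)\sum_{k\in I}\mathbb E\big(\mathbf 1_{M^{(k)}<G}\,\mathbb P_{\Delta^{k,G}}(B)\big).$$
The integrand does not depend on $\Delta_k$, so we may multiply it by $\mathbf 1_{\Delta_k\in\mathcal J_n}/q_n$. When $\Delta_k\in\mathcal J_n$, the condition $M^{(k)}<G$ is equivalent to $M_n<G$. By (13), the sum becomes
$$\sum_{G\in\mathcal G_n}np(G)\,\mathbb E\big(\mathbf 1_{M_n<G,\,\mathbf Y\in B}\,W_{I,G}\big),\qquad W_{I,G}=\frac1{nq_n}\sum_{k\in I}\mathbf 1_{\Delta_k\in\mathcal J_n}\Lambda_k(G).\tag{14}$$

The mean of $W_{I,G}$ is $|I|/n$. To show concentration, let $x=(D/\delta)^{\kappa'}$ and $U_k=\mathbf 1_{\Delta_k\in\mathcal J_n}(\Lambda_k(G)\wedge x)$. Set $W'=(nq_n)^{-1}\sum_{k\in I}U_k\le W_{I,G}$. By (13),
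$$\mathbb E(W_{I,G}-W')\le\tau(\delta):=\sup_{G/g\ge1/(2D\delta)}P_G\big(\Lambda_{g,G}>(G/g)^{\kappa'}\big).$$
Proposition 1 shows that $\tau(\delta)\to0$ as $\delta\to0$.

Next, $\mathbb E(U_k^2)\le xq_n$. Since $\mathbb E(U_k\mid\Delta)$ depends only on $\Delta_k$, for $k\ne l$ we have
$$\operatorname{Cov}(U_k,U_l)=\mathbb E\big(\operatorname{Cov}(U_k,U_l\mid\Delta)\big).$$
This is always at most $x^2q_n^2$. By Lemma 2 it is uniformly $o(q_n^2)$ when $|k-l|\ge\sqrt{nb_n}$, because $|T_{k-1}-T_{l-1}|\ge|k-l|$ and $b_n=o(n)$. Only $o(n^2)$ pairs are closer than this. Hence $\operatorname{Var}(W')\le x/(nq_n)+o(1)$, and
$$\limsup_{n\to\infty}\ \sup_{I,G}\mathbb E\Big|W_{I,G}-\frac{|I|}n\Big|\le2\tau(\delta)+\Big(\frac{D^{\kappa'}\delta^{\alpha-\kappa'}}{1-2^{-\alpha}}\Big)^{1/2}.$$

The right side tends to $0$ with $\delta$. Put $c_n(B)=\sum_{G\in\mathcal G_n}np(G)P(M_n<G,\mathbf Y\in B)$, which depends on neither $I$ nor $\delta$. From (14),
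$$\limsup_{n\to\infty}\ \sup_{I,B}\Big|P(K_n\in I,\mathbf Y\in B)-\frac{|I|}nc_n(B)\Big|\le\pi_D .$$
The choice $I=\{1,\dots,n\}$ shows that $c_n(B)$ can be replaced by $P(\mathbf Y\in B)$ at the cost of another $\pi_D$. Letting $D\to\infty$ proves (ii).

**Proof of (iii).** Suppose $|A_n|\le N$, and fix integers $L\ge4$ and $Q\ge1$. Call $l\in(K_n,n]$ a *rival* if
$$\Delta_l\ge L(1+\Delta_{K_n+1}+\dots+\Delta_{l-1}).$$

For fixed $g_1,\dots,g_r$, summing over the position of the maximum gives
$$P(K_n\le n-r,\ \Delta_{K_n+i}=g_i\text{ for }i\le r)\ge P\big(M_{n-r}\text{ is unique and exceeds }\max_ig_i\big)\prod_{i\le r}p(g_i).$$
The first factor on the right tends to one. So the $r$ gaps following $K_n$ converge in law to $r$ independent copies of $\Delta_1$. By Lemma 4(iii), there are at least $Q$ rivals with probability tending to one.

For $k<l$, let $\Omega_{kl}$ be the event that $\Delta_k$ is the unique maximum and $l$ is one of the first $Q$ rivals. Let $\Delta^{(kl)}$ be $\Delta$ with $\Delta_k$ and $\Delta_l$ exchanged. The exchange translates the block of times $T_k,\dots,T_{l-1}$ and fixes the other sampling times. It therefore preserves the conditional law of $(Y_k,\dots,Y_{l-1})$ and that of the remaining observations. On $\Omega_{kl}$, Lemma 1(ii) applies both before and after the exchange. Thus $\mathbb P_\Delta$ and $\mathbb P_{\Delta^{(kl)}}$ are within $CL^{d-1/2}$ in total variation.

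The exchange also preserves the law of $\Delta$ and moves the maximum to $l$. Consequently
$$P(\Omega_{kl},\ k\in A_n)\le P(K_n=l,\ k\in A_n)+CL^{d-1/2}P(\Omega_{kl}).$$
Summing over $k<l$ gives
$$Q\big(P(K_n\in A_n)-o(1)\big)\le N+CQL^{d-1/2}.$$
Divide by $Q$, let $n\to\infty$, and then let $Q,L\to\infty$. ∎

**Remark 2.** In case (ii), any guess of the half of the sample that contains $K_n$ is correct with probability tending to $1/2$. Yet for $\alpha>1$, part (iv) gives a list of vanishing density that contains $K_n$ with probability tending to one. The two statements are compatible because the set $I$ in (ii) is deterministic.

The existence of bounded lists is left open only when the mean is finite and either $\alpha=\kappa(d)$ or $\alpha=1<\kappa(d)$. We have not determined the order of the shortest list when the mean is infinite. The proofs also use normality, which Ould Haye and Philippe (2025) do not need for their limit theorem.

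## 4. Proof of the Lemmas

We use the following fact twice. Two jointly Gaussian vectors with canonical correlations $\rho_i$ have mutual information $-\frac12\sum\log(1-\rho_i^2)$. By Pinsker's inequality, the total variation distance between their joint law and the product of the marginals is at most
$$\Big(2\sum_i\rho_i^2\Big)^{1/2}.\tag{15}$$

**Proof of Lemma 1.** (i) On $(0,2\pi)$ we have $\phi(\lambda)=e^{id(\lambda-\pi)}a^*(e^{-i\lambda})/a^*(e^{i\lambda})$. The function $e^{id(\lambda-\pi)}$ contributes $s/(\pi(n+d))$ to $\beta_n$. The difference $\phi(\lambda)-e^{id(\lambda-\pi)}$ is Lipschitz and vanishes at both endpoints, so $\sum n^2r_n^2<\infty$.

The function $a$ is outer. Hence $\|H_g\|$ is the maximal correlation between the closed linear spans of $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$, and $\|H_g\|\le\|H_1\|$. By Helson and Szegő (1960), $\|H_1\|<1$ if the logarithm of the spectral density is the sum of a bounded function and the conjugate of a function of supremum norm less than $\pi/2$. This holds because $-2d\log|1-e^{i\lambda}|$ is, up to sign, the conjugate of $d(\lambda-\pi)$.

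(ii) Let $\Pi$ be the projection on the span of $X_1,\dots,X_m$. The family
$$\mathcal F=\{\epsilon_t:t\le1-Lm\}\cup\{\tilde\epsilon_t:t\ge m+Lm\}$$
has Gram operator at least $(1-\varrho)I$, and its closed span contains $(X_t)_{t\in F}$. Therefore $\sum\rho_i^2\le(1-\varrho)^{-1}\sum_{e\in\mathcal F}\|\Pi e\|^2$.

Let $f$ be a Lipschitz function equal to $1$ on $[0,1]$ and to $0$ outside $(-1,2)$. For $t\le1-Lm$ put $c_j=f(j/m)a_{j-t}$. For $Z=\sum_{j=1}^mz_jX_j$ we have $\mathbb E(Z\epsilon_t)=\sum z_jc_j$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|\Pi\epsilon_t\|^2\le\frac1{2\pi}\int_0^{2\pi}\Big|\sum_jc_je^{ij\lambda}\Big|^2|a(e^{i\lambda})|^{-2}d\lambda .$$
Now $|a(e^{i\lambda})|^{-2}\le C|1-e^{i\lambda}|^{2d}\le Cm^{-2d}(1+m^2|1-e^{i\lambda}|^2)$. By $a_j=O(j^{d-1})$, (3) and $|t|\ge3m$,
$$\|\Pi\epsilon_t\|^2\le Cm^{-2d}\sum_j\big(c_j^2+m^2(c_{j+1}-c_j)^2\big)\le Cm^{1-2d}|t|^{2d-2}.$$
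The sum over $t\le1-Lm$ is at most $CL^{2d-1}$. The terms $\tilde\epsilon_t$ are symmetric, and (15) concludes the proof. ∎

**Proof of Lemma 2.** By (5), $\log\Lambda_{g,G}$ is a constant plus half the quadratic form in $\xi$, centred under $P_g$, with matrix
$$\mathbf Q=\Sigma_g^{-1}-\Sigma_G^{-1}=\Sigma_g^{-1}(\mathbf H_G-\mathbf H_g)\Sigma_G^{-1}.$$
For an integer $L$, let $\Pi_L$ project on the coordinates of index less than $LG$ in both halves of $\xi$. Call a family of operators $\mathbf B$, indexed by $G/D\le g\le G$, *localized* if $\|\mathbf B\|_2$ is bounded and $\|(I-\Pi_L)\mathbf B\|_2\to0$ uniformly as $L\to\infty$.

The family $\mathbf H_G-\mathbf H_g$ is localized. Its norm is bounded by (4), and Lemma 1(i) gives
$$\|(I-\Pi_L)(\mathbf H_G-\mathbf H_g)\|_2^2\le C\sum_{n\ge LG}n\big(G^2n^{-4}+r_{n+g}^2+r_{n+G}^2\big)\le CL^{-2}+C\sum_{n\ge L}nr_n^2 .$$
Since $|\beta_n|\le C/(1+|n|)$, we also have $\|(I-\Pi_{L^2})\mathbf H_g\Pi_L\|_2^2\le C/L$. Hence
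$$\|(I-\Pi_{L^2})\mathbf H_g\mathbf B\|_2\le CL^{-1/2}\|\mathbf B\|_2+\|(I-\Pi_L)\mathbf B\|_2,$$
so $\mathbf H_g\mathbf B$ is localized whenever $\mathbf B$ is. The Neumann series for $\Sigma_g^{-1}$ converges uniformly, and multiplication on the right by $\Sigma_G^{-1}$ preserves localization. Thus $\mathbf Q$ is localized. As it is symmetric, $\|\mathbf Q-\Pi_L\mathbf Q\Pi_L\|_2\to0$ uniformly.

Under $P_g$, a centred quadratic form with symmetric matrix $\mathbf B$ has variance at most $8\|\mathbf B\|_2^2$. The map $y\mapsto e^y\wedge x$ is Lipschitz. So, as $L\to\infty$, $\Lambda_{g,G}(\xi^{t,g})\wedge x$ is approximated in mean square, uniformly, by a function of $\Pi_L\xi^{t,g}$ with values in $[0,x]$.

Finally fix $L$ and let $|t-t'|\ge8LG$. The vectors $\Pi_L\xi^{t,g}$ and $\Pi_L\xi^{t',g'}$ have dimension $2LG$ and covariance at least $(1-\varrho)I$. Their cross-covariances are $O(1/|t-t'|)$. The bound (15) is then $O(LG/|t-t'|)$, which tends to zero. ∎

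**Proof of Lemma 3.**

**Step 1: partial sums.** With $c_0^{-2}=\tilde C_d\mu^{2d-1}$ and $x\ge1$, put
$$V^+(x)=c_0x^{-d-1/2}\sum_{1\le i\le x}Y_{i-1},\qquad V^-(x)=c_0x^{-d-1/2}\sum_{1\le i\le x}Y_{-i}.$$
Given $\Delta$, these are centred and jointly Gaussian. Since $|T_i-T_l|\ge|i-l|$, we always have $|\sigma_X(T_i-T_l)|\le C(1+|i-l|)^{2d-1}$. Hence, for any choice of signs,
$$|\operatorname{Cov}(V^\pm(x),V^\pm(y)\mid\Delta)|\le C(x/y)^{1/2-d},\qquad1\le x\le y.\tag{16}$$

Let $x$ and $y$ be fixed fractions of $R^j$, with $w=\log(x/y)$, and let $\eta\to0$. The same bound on $\sigma_X$ allows dominated convergence in the Riemann sums defining the covariances. Uniformly over $j$ and $\Delta$ for which $j$ is regular, the covariances for equal and for opposite signs converge respectively to
$$\gamma_1(w)=(xy)^{-d-\frac12}\int_0^x\!\!\int_0^y|t-t'|^{2d-1}dt'dt,\qquad \gamma_2(w)=(xy)^{-d-\frac12}\int_0^x\!\!\int_0^y(t+t')^{2d-1}dt'dt .$$
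If $j$ is split, the limits are $\gamma_1(w)$ and $0$.

**Step 2: spectra.** Exponential changes of variables give
$$\hat\gamma_i(\omega)=\frac{\hat k_i(\omega)}{(d+\frac12)^2+\omega^2},\qquad k_1(w)=|2\sinh(w/2)|^{2d-1},\quad k_2(w)=(2\cosh(w/2))^{2d-1}.$$
With $z=\frac12-d+i\omega$, beta integrals and the reflection formula give
$$\hat k_1(\omega)=2\operatorname{Re}\frac{\Gamma(z)\Gamma(2d)}{\Gamma(z+2d)}=\frac2\pi|\Gamma(z)|^2\,\Gamma(2d)\cos\pi d\,\cosh\pi\omega,\qquad \hat k_2(\omega)=\frac{|\Gamma(z)|^2}{\Gamma(1-2d)}.$$
Thus $\hat\gamma_1$ is positive, continuous and $O(\omega^{-2})$. Moreover $\hat\gamma_2=\rho\,\hat\gamma_1$, with the same function $\rho$ as in Proposition 1.

For $h>0$, let $\Gamma_i$ be the $m\times m$ Toeplitz matrix with entries $\gamma_i(h(l-l'))$. Its symbol at $h\omega\in[-\pi,\pi]$ is $\varphi_i(\omega)/h$, where
$$\varphi_i(\omega)=\sum_{r\in\mathbb Z}\hat\gamma_i(\omega+2\pi r/h).$$
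These functions are continuous, with $\varphi_1>0$ and $0\le\varphi_2\le s\varphi_1$. So the spectra of
$$\Gamma^{\rm reg}=\begin{pmatrix}\Gamma_1&\Gamma_2\\\Gamma_2&\Gamma_1\end{pmatrix},\qquad\Gamma^{\rm spl}=\begin{pmatrix}\Gamma_1&0\\0&\Gamma_1\end{pmatrix}$$
lie in a compact subset of $(0,\infty)$ that does not depend on $m$.

**Step 3: one test.** Let $\mathcal L_m$ be the log-likelihood ratio of $\mathcal N(0,\Gamma^{\rm spl})$ to $\mathcal N(0,\Gamma^{\rm reg})$. Under the first law its variance is $O(m)$. To find its mean, pass to sums and differences of the two halves, which compares $\Gamma_1$ with $\Gamma_1\pm\Gamma_2$.

For Toeplitz matrices $\mathcal T_m$ with positive symbols having summable Fourier coefficients, Szegő's theorems give (Gray, 2006)
$$\frac1m\operatorname{tr}\big(\mathcal T_m(f)^{-1}\mathcal T_m(f_1)\big)\to\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f_1}{f},\qquad \frac1m\log\det\mathcal T_m(f)\to\frac1{2\pi}\int_{-\pi}^{\pi}\log f .$$
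The mean of $\mathcal L_m$ is therefore $mh(\kappa_h+o(1))$, where
$$\kappa_h=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\Psi(\varphi_2/\varphi_1)\,d\omega .$$
As $h\to0$, $\varphi_2/\varphi_1\to\rho$ pointwise. Fatou's lemma and (6) give $\liminf\kappa_h\ge\kappa$.

Fix $h$ and $\kappa''$ with $\kappa_1<\kappa''<\kappa_h$, and let $\mathcal A=\{\mathcal L_m>\kappa''hm\}$. By the Markov and Chebyshev inequalities,
$$\mathcal N(0,\Gamma^{\rm reg})(\mathcal A)\le e^{-\kappa''hm},\qquad\mathcal N(0,\Gamma^{\rm spl})(\mathcal A^c)\to0\quad(m\to\infty).\tag{17}$$

**Step 4: several scales.** Let $R=\exp(h(m+\lceil\sqrt m\rceil))$ and
$$\mathbf V_j=\big((V^+(R^je^{-hl}))_{0\le l<m},\,(V^-(R^je^{-hl}))_{0\le l<m}\big),\qquad E_j=\{\mathbf V_j\in(1+m^{-2})^{1/2}\mathcal A\}.$$
Suppose that the scales in $S$ are all regular or all split. Let $\Gamma$ be the direct sum of $|S|$ copies of $\Gamma^{\rm reg}$ or of $\Gamma^{\rm spl}$, accordingly. Let $\Sigma$ be the conditional covariance matrix of $(\mathbf V_j)_{j\in S}$.

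By (16), the part of $\Sigma$ outside the diagonal blocks has absolute row sums at most $Ce^{-(1/2-d)h\sqrt m}$. By Step 1, the diagonal blocks converge uniformly to those of $\Gamma$ as $\eta\to0$. Taking $m$ large and then $\eta$ small, we get, for every such $S$,
$$(1-m^{-2})\Gamma\le\Sigma\le(1+m^{-2})\Gamma .$$
The density of $\mathcal N(0,\Sigma)$ is then at most that of $\mathcal N(0,(1+m^{-2})\Gamma)$ multiplied by
$$\Big(\frac{1+m^{-2}}{1-m^{-2}}\Big)^{m|S|}\le2^{|S|}.$$
Under the latter law the blocks are independent. For large $m$ we have $2e^{-\kappa''hm}\le R^{-\kappa_1}$ and $2\,\mathcal N(0,\Gamma^{\rm spl})(\mathcal A^c)\le\delta$. So (17) gives (8) and (9). ∎

**Proof of Lemma 4.** (i) Put $x=R^j$, $y=\eta'x$ and $z=\eta x/2$. Fix $1<r<\min(\alpha,2)$. Since $\mathbb E(\Delta_1\wedge y)\to\mu$, for large $j$ the event $F_j$ implies that the centred sum of the $\Delta_i\wedge y$ over one of $O(x^2)$ intervals exceeds $z$ in absolute value. Each such sum has variance at most $v=Cx^{3-r}$. Bennett's inequality bounds each probability by $2(ev/(zy))^{z/y}$. Hence
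$$P(F_j)\le Cx^2(Cx^{1-r})^{\eta/(2\eta')},$$
and it suffices to take $\eta'$ small.

(ii) Fix $\max(1,\theta)<r<\alpha$, and apply (i) with $q>\theta r/(r-\theta)$. Let $j^*$ be the last $j$ for which $F_j$ occurs, or $0$ if there is none. Let $n_i=\#\{j\ge1:|i|<R^j<\Delta_i/\eta'\}$. Then $\nu\le j^*+\sum_in_i$.

If $n_i\ge1$, then $R^{n_i}\le R\Delta_i/(\eta'(|i|\vee1))$. So $\mathbb E(R^{rn_i})\le1+C(|i|\vee1)^{-r}$. The $n_i$ are independent and $r>1$, so $\mathbb E(R^{r\sum n_i})<\infty$. Since $P(j^*\ge j)\le CR^{-qj}$, Hölder's inequality gives the claim.

(iii) This is a case of a result of Kesten (1971), and we include a short proof. Let $\psi(x)=\mathbb E(\Delta_1\wedge x)=\int_0^x\bar F$, which is concave and unbounded.

Consider the event $\{\sum_{i\geq1}\bar F(T_i)<\infty\}$. A series of nonnegative adapted terms converges almost surely wherever the series of its conditional means does. So on this event, almost surely, $\Delta_{i+1}\le T_i$ for all large $i$ and
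$$\sum_{i\geq1}(\Delta_{i+1}\wedge T_i)\,\bar F(T_i)/\psi(T_i)<\infty .$$
By concavity, $\log\psi(T_{i+1})-\log\psi(T_i)\le\Delta_{i+1}\bar F(T_i)/\psi(T_i)$. Thus $\psi(T_i)$ would be bounded, which is impossible because $T_i\geq i$.

Hence $\sum\bar F(T_i)=\infty$ almost surely. By regular variation, $\sum\bar F(L(1+T_i))=\infty$ as well. Lévy's conditional Borel–Cantelli lemma finishes the proof. ∎
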